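# Semi-supervised SVM-2K without Independent Labeled Data: Rademacher Bounds and an Optimal Fast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Szedmak and Shawe-Taylor for the semi-supervised two-view SVM requires independent, identically distributed labeled cases. We remove this requirement. The learning class is defined by a norm bound and a bound on the disagreement of the views on the unlabeled sample, all fixed before the labeled cases arrive. We bound the average conditional error, which is the usual error in the i.i.d. case. The same empirical Rademacher complexity controls it up to two logarithmic factors. If the agreement constraint is exact or inactive, the factor is $\sqrt{\log m}$ for $m$ labeled cases, and this order is necessary. We also give a fast-rate bound in terms of the envelope of a slightly enlarged class. Its worst-case order in the loss, the envelope and the sample size is optimal, logarithms included, even for i.i.d. data.

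## 1 Introduction

Unlabeled data help a two-view learner by excluding predictors whose views disagree. Szedmak and Shawe-Taylor [1] measured this effect for SVM-2K. Their Theorem 1 bounds the error by the mean slack, the empirical Rademacher complexity of the restricted class and a confidence term, provided that the labeled cases are i.i.d. Expensive labels, however, are often requested one after another in the light of the earlier answers, or come from a correlated stream. We extend the theorem to every such process and also give it a fast rate. The relevant earlier work falls into four groups.

**Complexity of co-regularized classes**, computed for a quadratic disagreement penalty by Rosenberg and Bartlett [2] and localized by Sindhwani and Rosenberg [3]. PAC-Bayes bounds are given by Sun et al. [4]. These results assume independent data.

**Margin bounds with fast rates**, known for general classes with additional logarithms, see Srebro et al. [5] and Cortes et al. [6]. For a Euclidean ball, Larsen and Schalburg [7] reached the lower bound of Grønlund et al. [8]. These results also assume independence, and the absolute-value constraint of SVM-2K does not define a Euclidean ball.

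**Uniform martingale laws**, developed by Rakhlin et al. [9] and Block et al. [10] with complexities defined on trees rather than on the observed sample. The contraction step in [9] costs a factor $\log^{3/2}m$. Alon et al. [11] obtained the optimal square-root rate for binary classes.

**Empirical Rademacher complexity without independence**, which Foster et al. [12] used to bound the regret of online algorithms with convex losses in UMD spaces.

We prove bounds that hold uniformly over the SVM-2K class, are computed from the observed data and need no mixing condition. One of them contains the bound of [7] at any fixed margin and shows that it holds for arbitrary dependent data.

Section 2 describes the learning problem, Section 3 states the theorem, and Section 4 shows what cannot be improved. Appendix A develops the general theory, and Appendix B applies it to SVM-2K.

## 2 Optimization Framework

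An input $x=(x^1,x^2)$ has two views, embedded into separable Hilbert spaces by $\phi_1,\phi_2$. The unlabeled sample $u_1,\dots,u_{m_U}$ is arbitrary, and we condition on it throughout. The $m=m_L$ labeled cases $(x_i,y_i)$, $y_i\in\{-1,1\}$, arrive afterwards. Case $i$ has a conditional law $P_i$ that may depend in any way on the unlabeled sample and on cases $1,\dots,i-1$. We make the customary measurability assumptions.

With $f_k(x)=\langle w_k,\phi_k(x^k)\rangle+b_k$, SVM-2K solves

$$
\begin{aligned}
\min\quad&\tfrac12\sum_k\|w_k\|^2+\sum_kC_k\mathbf 1^T\xi_k+C_\eta\sum_j|f_1(u_j)-f_2(u_j)|\\
\text{s.t.}\quad&y_if_k(x_i)\ge1-\xi_{ki},\qquad \xi_{ki}\ge0,\qquad k=1,2 .
\end{aligned}\tag{1}
$$

For $C>0$ and $D\ge0$ we study the class

$$
\mathcal F_{C,D}=\Big\{f=\tfrac12(f_1+f_2):\ \|w_k\|^2+b_k^2\le C^2,\ \ \frac1{m_U}\sum_j|f_1(u_j)-f_2(u_j)|\le D\Big\}.
$$

In [1] the class is first defined by the expected disagreement, and its complexity is then evaluated through this empirical version. We work with the empirical version directly.

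Let $\ell(v)=\min\{1,\max\{0,1-v\}\}$ and put

$$
\operatorname{err}(f)=\frac1m\sum_{i=1}^mP_i\big(yf(x)\le0\big),\qquad 
\hat\ell(f)=\frac1m\sum_{i=1}^m\ell\big(y_if(x_i)\big).
$$

For i.i.d. data, $\operatorname{err}(f)$ is the probability of misclassification. If $\frac1m\sum_iP_i\ge\alpha P$ for a test distribution $P$, the error under $P$ is at most $\operatorname{err}(f)/\alpha$. By convexity of the hinge loss, every feasible point of (1) satisfies $\hat\ell(f)\le\frac1{2m}\sum_k\mathbf 1^T\xi_k$. Thus the mean slack may replace $\hat\ell(f)$ in all our upper bounds.

## 3 Theoretical Foundation

The letter $c$ denotes an absolute constant, which may change from line to line. We do not optimize it. With independent uniform signs $\varepsilon_i$, let

$$
\hat R=\mathbb E_\varepsilon\sup_{f\in\mathcal F_{C,D}}\Big|\frac2m\sum_i\varepsilon_if(x_i)\Big| .
$$

For i.i.d. data the bound of [1] has the form

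$$
\operatorname{err}(f)\le\frac1{2m}\sum_k\mathbf 1^T\xi_k+\hat R+3\sqrt{\frac{\ln(2/\delta)}{2m}} .\tag{2}
$$

### 3.1 Analyzing SVM-2K with Dependent Labeled Cases

Let $\kappa^2=1+\max_{j,k}\|\phi_k(u_j^k)\|^2$. Define

$$
K=\max\{1,\min\{m_U,\,2C\kappa/D\}\},\qquad q=2+\ln K,\qquad 
\beta(x)=\sup_{f\in\mathcal F_{C,\sqrt q\,D}}f(x),
$$

with $K=m_U$ when $D=0$. The *envelope* $\beta(x)$ is the value of a convex program that involves no labels. It never exceeds the envelope given by the norm constraints alone, and the unlabeled data can make it much smaller.

For $s\in[0,1]$, $1\le d\le m$ and $t\ge1$, let

$$
\Gamma_t(s,d)=\sqrt{\frac{s\,\big(d\ln(e/s)+t\big)}m}+\frac{d\ln(em/d)+t}m ,
$$

where the first term is zero at $s=0$. This function is nondecreasing in $s$. Multiplying $s$, $d$ or $t$ by a constant, within these ranges, changes it by at most a constant factor.

**Theorem 1.** *Fix $\delta\in(0,1)$, the unlabeled sample, $C$ and $D$. Let the labeled cases be generated by an arbitrary process, and put $t=\ln(e/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F_{C,D}$ satisfies the following three bounds.*

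*(a) Rademacher bound:*
$$\operatorname{err}(f)\le\hat\ell(f)+c\,\ln(em)\,\ln\frac{em\,m_U}{\delta}\,\Big(\hat R+\frac1m\Big).$$

*(b) Mean-square bound:*
$$\operatorname{err}(f)\le\hat\ell(f)+c\sqrt{\frac{\ln(em)}m\Big(\frac1m\sum_i\beta(x_i)^2+t\Big)} .$$

*(c) Fast-rate bound: for every integer $1\le d\le m$,*
$$\operatorname{err}(f)\le s+c\,\Gamma_t(s,d),\qquad s=\min\Big\{1,\ \hat\ell(f)+\frac{\#\{i:\beta(x_i)^2>d\}}m\Big\}.$$

Part (a) recovers (2), up to logarithms, without independence.

Part (b) determines the necessary factor when $D=0$ or $D\ge2C\kappa$. In these cases the set of weight vectors lies between two balls of a Hilbert space, with radii $C$ and $\sqrt2\,C$. The Khintchine–Kahane inequality [13] states that, for every seminorm,

$$
\Big(\mathbb E\big\|\textstyle\sum_i\varepsilon_ia_i\big\|^2\Big)^{1/2}\le\sqrt2\;\mathbb E\big\|\sum_i\varepsilon_ia_i\big\| .\tag{3}
$$

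It gives $\sum_i\beta(x_i)^2\le m^2\hat R^2$, and therefore

$$
\operatorname{err}(f)\le\hat\ell(f)+c\sqrt{\ln(em)}\,\big(\hat R+\sqrt{t/m}\big).\tag{4}
$$

In part (c), if $d\ge\max_i\beta(x_i)^2$, the empirical term is just $\hat\ell(f)$. At fixed confidence the remainder is always $O(\sqrt{d/m})$, with no factor $\log m$. At zero loss it is $O(d\ln(em/d)/m)$, whereas (2) is never of smaller order than $m^{-1/2}$.

For i.i.d. data, (2) can still be the smaller bound on some samples. Both can be asserted together by halving $\delta$.

## 4 Examples

We first show that (2) becomes false without independence, whatever constants are put in it. Both constructions use the following consequence of (3): a sum $Z$ of $T$ independent uniform signs has $\mathbb E|Z|\ge\sqrt{T/2}$. Also $\operatorname{Var}|Z|\le T$.

**Proposition 2.** *Let $C=\sqrt2$ and $D\ge0$. For each $J\ge1$ there is a process with $4^J\le m<2\cdot4^J$ and $\hat R\le4\sqrt{J/m}$ such that, with probability $1-O(J^{-2})$, some $f\in\mathcal F_{C,D}$ has mean slack $\hat\ell(f)$ and*
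$$\operatorname{err}(f)\ge\hat\ell(f)+\frac{J}{16\sqrt m}.$$

*Proof.* Take two identical linear views in $\mathbb R^{2^J}$. The class consists of the functions $\langle w,x\rangle+b$ with $\|w\|^2+b^2\le2$. All labels are $+1$.

Attach the coordinate vectors to the leaves of a binary tree of depth $J$, and process its inner nodes from the bottom up. At a node of depth $j$ whose children carry $e,e'$, put $e^\pm=(e\pm e')/\sqrt2$. Draw $4^{J-j}$ inputs uniformly from the four points $\pm2^{j/2}e^+$, $\pm2^{j/2}e^-$. Attach to the node whichever of $e^+,e^-$ had its pair of points drawn less often, breaking ties arbitrarily. Let $Z$ be the difference of the two counts. These variables are independent across the nodes.

We have $m=\sum_{j<J}2^j4^{J-j}$ and $\sum_i\|x_i\|^2=J4^J$. Hence $\hat R\le2\sqrt{2(J+1)/m}\le4\sqrt{J/m}$.

Let $w$ be the unit vector attached to the root. At a node of depth $j$, its inner product is $\pm2^{-j/2}$ with the chosen vector and $0$ with the rejected one. Each of $f^\pm=1\pm\langle w,x\rangle$ therefore takes the values $0,2$ on the chosen pair and $1$ on the rejected pair. So $\operatorname{err}(f^\pm)=1/4$, and the total slacks of $f^+$ and $f^-$ add up to $m/2-\frac12\sum|Z|$. One of the two has a gap of at least $\sum|Z|/(4m)$.

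The sum $\sum|Z|$ has mean at least $J2^J/\sqrt2$ and variance at most $m$. By Chebyshev's inequality it exceeds $J2^J/2$ with probability $1-O(J^{-2})$. ∎

Thus the factor $\sqrt{\ln(em)}$ in (4) is necessary. The same holds in (b), since the mean of $\beta(x_i)^2$ in this example is $O(J)$. The next example shows that the agreement constraint has a price of its own.

**Proposition 3.** *Let $C=2$, $D=1$, $m_U=2^{n+1}$, and let $m$ be a multiple of $n$. There are an unlabeled sample and a process such that $\hat R\le9/\sqrt m$ and, for every $A>0$, the envelope of $\mathcal F_{C,AD}$ on the labeled inputs is at most $2+A/2$. With probability $1-O(1/n)$, some $f\in\mathcal F_{C,D}$ has*
$$\operatorname{err}(f)\ge\hat\ell(f)+\tfrac14\sqrt{n/m}.$$

*Proof.* Put $M=2^n$. Let the first view be linear in $\mathbb R^M$, let $\phi_2=0$, and take the unlabeled inputs $\pm Me_j$. The mean disagreement is at least $\sum_j|w_{1j}|$, with equality if $b_1=b_2$.

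The labeled inputs have the form $\pm x^{(s)}$, where $x^{(s)}_j=1$ for $j>s$ and $-1$ otherwise. The envelope bound follows at once. After sorting the inputs by $s$ and absorbing their signs, $\sum_i\varepsilon_ix_{ij}$ is twice a partial sum of independent signs minus their total. Doob's inequality gives $\mathbb E\max_j|\sum_i\varepsilon_ix_{ij}|\le5\sqrt m$. Hence $\hat R\le2(5/2+2)/\sqrt m$.

All labels are $+1$. Start with the interval $\{1,\dots,M\}$. In each of $n$ rounds, let $s$ bisect the current interval and draw $m/n$ inputs $\pm x^{(s)}$ with uniform signs. Keep a half of the interval whose coordinates equal $+1$ on at least half of these inputs.

For the surviving index $j$, the function $f=(1+x_j)/2$ is in the class. It has $\operatorname{err}(f)=1/2$ and $\hat\ell(f)=1/2-\sum|Z|/(2m)$, where $Z$ runs over the sign sums of the rounds. Chebyshev's inequality gives $\sum|Z|\ge\sqrt{nm}/2$ with probability $1-O(1/n)$. ∎

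Consequently, in the worst case, (c) requires enlarging $D$ by a factor of order $\sqrt{\ln m_U}$.

Finally we recall the i.i.d. lower bound of [8], as stated in [7, Theorem 1]. For $cm^{-1/2}<\gamma<1/c$, $m\ge c$ and $\tau\in[0,1]$, there is a distribution on the unit ball with the following property. With constant probability, some unit vector has margin at most $\gamma$ on at most a fraction $\tau$ of the sample, and its error exceeds that empirical fraction by a constant times

$$\sqrt{\frac{\tau\ln(e/\tau)}{\gamma^2m}}+\frac{\ln(\gamma^2m)}{\gamma^2m}.$$

With identical views and $C=1/\gamma$ we have $\beta^2\le2/\gamma^2$, and $\hat\ell$ is at most the empirical fraction. Thus, at fixed confidence, no remainder that is nondecreasing in $s$ and of smaller order can replace $\Gamma$ in (c).

Table 1 collects these comparisons. We do not determine the exact factor in its last row.

| Quantity | Sufficient | Necessary |
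|---|---|---|
| Remainder in (c) | $\Gamma$ | $\Gamma$ |
| Enlargement of $D$ in (c) | $\sqrt{\ln m_U}$ | $\sqrt{\ln m_U}$ |
| Factor on $\hat R$, $D=0$ or $D\ge2C\kappa$ | $\sqrt{\ln m}$ | $\sqrt{\ln m}$ |
| Factor on $\hat R$, general $D$ | $\ln m\,\ln(m\,m_U)$ | $\sqrt{\ln m}$ and $\sqrt{\ln m_U}$ |

Table 1: Worst-case orders for dependent labeled data at fixed confidence. The lower bounds involving $m_U$ use $m\ge\log_2(m_U/2)$.

## A Appendix: Margin Bounds for Dependent Sequences

We begin with sequential symmetrization, following [9].

**Definition 4.** A *paired sequence* of length $m$ consists of random points $\zeta_1,\dots,\zeta_{2m}$ and signs with $\sigma_{2i}=-\sigma_{2i-1}$. The sign $\sigma_{2i-1}$ is uniform and independent of $\zeta_1,\dots,\zeta_{2i},\sigma_1,\dots,\sigma_{2i-2}$. A vector $g\in\mathbb R^{2m}$ is *predictable* if $g_{2i-1}$ and $g_{2i}$ are functions of these latter variables. Points with sign $+1$ are *real* and the others are *ghosts*. We write $N_R\{\cdot\}$ and $N_G\{\cdot\}$ for the numbers of real points and ghosts with a given property.

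Since $\cosh(\lambda(a-b))\le e^{\lambda^2(a^2+b^2)}$, a predictable vector satisfies, for $\lambda,u>0$,

$$
\mathbb E\,e^{\lambda\langle g,\sigma\rangle-\lambda^2\|g\|^2}\le1,\qquad 
\Pr\big(\langle g,\sigma\rangle>\lambda\|g\|^2+u/\lambda\big)\le e^{-u}.\tag{5}
$$

If its entries lie in $[0,1]$, the choice $\lambda=1/3$ shows that, with probability at least $1-e^{-u}$,

$$
\sum_{\rm real}g_j\le2\sum_{\rm ghost}g_j+\tfrac92u.\tag{6}
$$

The same holds with the two roles exchanged.

To turn the labeled process into a paired sequence, draw two independent cases from $P_i$ and let a fair coin choose the real one. Only the real cases determine the later laws.

**Lemma 5.** *Let $B(f)$ depend on $f$ and the real cases. Suppose that, with probability at least $1-\delta/2$, $N_G\{yf(x)\le0\}\le B(f)$ for all $f$. Then, with probability at least $1-\delta$, $m\operatorname{err}(f)\le B(f)+1$ for all $f$.*

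*Proof.* Condition on the real cases, and choose an $f$ violating the conclusion if there is one. The ghosts are now independent with laws $P_i$. A sum of independent Bernoulli variables with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ [14]. So $f$ violates the ghost inequality with conditional probability at least $1/2$. ∎

**Definition 6.** Let $V$ be a class of real functions and let $\theta<\theta'$. A *tree* of depth $n$ consists of points $z_i=z_i(\varepsilon_1,\dots,\varepsilon_{i-1})$, $i\le n$. It is *shattered* if for each $\varepsilon\in\{\pm1\}^n$ some $v\in V$ has $v(z_i)\ge\theta'$ when $\varepsilon_i=1$ and $v(z_i)\le\theta$ when $\varepsilon_i=-1$. The largest such depth is $\dim_{\theta,\theta'}V$, with value $-1$ for the empty class. We say that $V$ has *order* $d$ if $\dim_{\theta,\theta'}V\le d/(\theta'-\theta)^2$ for all $\theta<\theta'$.

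Given $\theta,\theta'$, a vector $g\in\{0,1\}^{2m}$ *misses* $v$ at $j$ if $g_j=0$ and $v(\zeta_j)\le\theta$, or if $g_j=1$ and $v(\zeta_j)\ge\theta'$.

The next lemma adapts the experts of Ben-David et al. [15], built from Littlestone's algorithm [16], and the fractional covers of [11]. From here on $d$ is an integer with $1\le d\le m$.

**Lemma 7.** *Let $\dim_{\theta,\theta'}V\le d$. There are predictable binary vectors $g^I$, $I\subseteq\{1,\dots,2m\}$, with the following properties for every realization of the points and every $v\in V$.*

*(i) For some $I$ with $|I|\le d$, the vector $g^I$ never misses $v$.*

*(ii) Let $s$ be an integer with $1\le s\le2m/d$. If $I$ contains each index independently with probability $p=d/(2m)$, then $g^I$ has at most $2d(s-1)$ misses with probability at least $(ps/e^2)^d$.*

*Proof.* Maintain a class $U$, initially $V$. At $\zeta_j$ form
$$U_1=\{v\in U:v(\zeta_j)\le\theta\},\qquad U_0=\{v\in U:v(\zeta_j)\ge\theta'\}.$$
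Let $a$ index the one of larger dimension, with $a=0$ in a tie. If $U$ is nonempty, then $\dim U_{1-a}<\dim U$, since otherwise two shattered trees could be joined under $\zeta_j$. For $j\notin I$, output $a$ and keep $U$. For $j\in I$, output $1-a$ and replace $U$ by $U_{1-a}$.

Given $v$, construct $I$ as follows. List the misses that would occur after the last chosen index if $U$ were kept fixed. If there are fewer than $s$, stop. Otherwise add any one of the first $s$ to $I$ and repeat.

The function $v$ stays in $U$, so $|I|\le d$. There are at most $(d+1)(s-1)\le 2d(s-1)$ misses. Taking $s=1$ proves (i).

The possible sets $I$ are the leaves of a tree with branching number $s$, so $\sum_Is^{-|I|}=1$. Since $p\le1/2$ and $ps\le1$, each has probability at least $p^{|I|}(1-p)^{2m}\ge s^{-|I|}(ps)^de^{-2d}$. Summing proves (ii). ∎

Ordinary chaining does not apply to these vectors, because two good approximations of $v$ may differ wherever $\theta<v<\theta'$. Alon et al. [17] meet a related difficulty for independent data and resolve it by aligning the covers. We use instead inequality (9) below, which shows that a large difference is itself a gain in the bound.

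**Proposition 8.** *Let $\dim_{\theta,\theta'}V\le d$ and $t\ge1$. For any paired sequence, with probability at least $1-e^{-t}$, every $v\in V$ satisfies*
$$a\le b+c\,m\,\Gamma_t(b/m,d),\qquad\text{where } a=N_G\{v\le\theta\},\quad b=N_R\{v<\theta'\}.$$

*Proof.* Put $h=a+b$. We first show that, with the stated probability, every $v$ with $h>0$ satisfies

$$
a-b\le c\sqrt{h\,\big(t+d\ln(2em/h)\big)}.\tag{7}
$$

*Random lists.* For each $l\ge0$ with $k_l=2^ld\le2m$, put
$$H_l=d\ln(2e^2m/k_l),\qquad u_l=t+7H_l,\qquad\lambda_l=\sqrt{u_l/(12k_l)} .$$
Then $\sum_le^{-H_l}\le\sum_lk_l/(2e^2m)<1/2$.

Independently of the data, form a list $\mathcal G_l$ consisting of the zero vector and $\lceil e^{2H_l}\rceil$ independent vectors $g^I$ from Lemma 7(ii). It has at most $e^{3H_l}$ members. By (5) and a union bound, except with probability $e^{-t}/2$,

$$
\langle g'-g,\sigma\rangle\le\lambda_l\|g'-g\|^2+u_l/\lambda_l
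\qquad\text{for all } l,\ g\in\mathcal G_l,\ g'\in\mathcal G_{l+1}.\tag{8}
$$

Call $v$ *covered* if each $\mathcal G_l$ contains a vector $g_l$ with at most $2(k_l-d)$ misses. For fixed data and fixed $v$, Lemma 7 with $s=2^l$ bounds the probability of not being covered by $\sum_l\exp(-e^{H_l})<1/2$.

We show below that (8) implies (7) for every covered $v$. On data for which (7) fails, choose a violating $v$ without looking at the lists. Then (8) fails with conditional probability at least $1/2$. Such data therefore have probability at most $e^{-t}$.

*Chaining.* Let $n$ be the least level with $h\le2k_n$. It exists because $h\le 2m$. If $n=0$, then $a-b\le h\le\sqrt{2dh}$, which gives (7). Otherwise replace $g_n$ by the zero vector, which has at most $h\le2k_n$ misses. Put
$$x_l=a-b+\langle g_l,\sigma\rangle.$$
Then $x_n=a-b$, and $x_0\le0$ because $g_0$ has no misses.

Consider an index at which neither $g_l$ nor $g_{l+1}$ misses. If $v\le\theta$ there, both entries are $1$. If $v\ge\theta'$, both are $0$. There are at most $6k_l$ other indices, so
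$$a-b\le\sum_{\rm ghost}\min(g_l,g_{l+1})-\sum_{\rm real}\max(g_l,g_{l+1})+6k_l .$$
The minimum and the maximum equal the mean minus and plus half the absolute difference. Hence

$$
\|g_{l+1}-g_l\|^2\le12k_l-x_l-x_{l+1}.\tag{9}
$$

Also $x_{l+1}-x_l=\langle g_{l+1}-g_l,\sigma\rangle$. If $\lambda_l\le1$, then (8) and (9) give
$$(1+\lambda_l)x_{l+1}\le(1-\lambda_l)x_l+2\sqrt{12k_lu_l}.$$
If $\lambda_l>1$, the trivial bound $x_{l+1}-x_l\le\|g_{l+1}-g_l\|^2$ and (9) give $2x_{l+1}\le12k_l\le\sqrt{12k_lu_l}$. In both cases $x_{l+1}\le\max(x_l,0)+7\sqrt{k_lu_l}$. Thus
$$a-b\le7\sum_{l<n}\sqrt{k_lu_l}.$$
For $l=n-1-r$ we have $2^{-r}h/4\le k_l\le2^{-r}h$, so $u_l\le7(4+r)\big(t+d\ln(2em/h)\big)$. Summing over $r\ge 0$ proves (7).

*Solving for $a$.* We may assume $a>b$. Then (7) gives $a-b\le c\sqrt{a(t+d\ln(em/a))}$. If $a\le2b$, this is at most $c\sqrt{b(t+d\ln(em/b))}$. If $a>2b$, it gives $a\le c(t+d\ln(em/a))$, so either $a\le d$ or $a\le c(t+d\ln(em/d))$. ∎

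We next pass to the loss $\ell$ with leading constant one. The argument uses no contraction inequality.

**Proposition 9.** *Let $V$ have order $d$, and let $t\ge1$. For any paired sequence, with probability at least $1-3e^{-t}$, every $v\in V$ satisfies*
$$N_G\{v\le0\}\le L+c\,m\,\Gamma_t(L/m,d),\qquad L=\sum_{\rm real}\ell(v(\zeta_j)).$$

*Proof.* The claim is trivial if $256d>m$. Otherwise apply Proposition 8 to the threshold pairs $(\frac1{16},\frac18)$ and $(\frac14,\frac12)$, and average the two inequalities. We have $N_R\{v<\frac12\}\le2L$ and
$$\tfrac12\mathbf 1\{v<\tfrac18\}+\tfrac12\mathbf 1\{v<\tfrac12\}\le\ell(v)+v\,\mathbf 1\{0<v<\tfrac18\}.$$
With $Q=N_G\{0<v\le\frac14\}$ and $S=\sum_{\rm real}v\,\mathbf 1\{0<v<\frac18\}$, we obtain

$$
N_G\{v\le0\}+Q/2\le L+S+c\,m\,\Gamma_t(L/m,d).\tag{10}
$$

It remains to show that $S\le Q/2+c\,m\,\Gamma_t(L/m,d)$.

Consider the dyadic numbers $\gamma\le1/16$ with $d_\gamma=d/\gamma^2\le m$. Take $g$ from Lemma 7(i) for the thresholds $(0,\gamma)$, and $g'$ for $(\frac18,\frac14)$. The entrywise product $(1-g)g'$ equals $1$ where $\gamma\le v\le\frac18$, and vanishes unless $0<v<\frac14$. There are at most $(2em/d_\gamma)^{2d_\gamma}$ such products.

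Apply (6) to each with $u=t+3d_\gamma\ln(2em/d_\gamma)$. Except with probability $\sum_\gamma e^{-t-d_\gamma}\le e^{-t}$, all these $\gamma$ and all $v$ satisfy
$$N_R\{\gamma\le v<\tfrac18\}\le2Q+c\big(t+d_\gamma\ln(em/d_\gamma)\big).$$
For any one of these numbers, $\gamma_0$, it follows that

$$
\begin{aligned}
S&\le2\gamma_0L+\sum_{\gamma_0\le\gamma\le1/16}2\gamma\,N_R\{\gamma\le v<\tfrac18\}\\
&\le Q/2+ct+c\gamma_0\big(L+d_{\gamma_0}\ln(em/d_{\gamma_0})\big).
\end{aligned}\tag{11}
$$

Here we used $\sum2\gamma\le1/4$. We also used that, for $\gamma=2^r\gamma_0$, the term $\gamma d_\gamma\ln(em/d_\gamma)$ is at most $2^{-r}(1+2r)$ times its value at $\gamma_0$.

Let $n=L/\ln(em/L)$, with $n=0$ if $L=0$.

- If $n<256d$, then $L\le256d\ln(em/d)$. The choice $\gamma_0=1/16$ bounds the last term of (11) by $cd\ln(em/d)$.
- Otherwise choose $\gamma_0$ with $n/4<d_{\gamma_0}\le n$. Then $\gamma_0\le2\sqrt{d/n}$ and $d_{\gamma_0}\ln(em/d_{\gamma_0})\le n\ln(em/n)\le2L$. The last term of (11) is at most $c\sqrt{Ld\ln(em/L)}$.

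Both cases give the required bound on $S$. ∎

## B Appendix: Complexity of $\mathcal F_{C,D}$ and Proof of Theorem 1

Let $W$ be the Hilbert space of the vectors $w=(w_1,b_1,w_2,b_2)$, and let $f_w$ be the averaged predictor. Let $\Delta w\in\mathbb R^{m_U}$ list the differences $f_1(u_j)-f_2(u_j)$. Norms and inner products on $\mathbb R^{m_U}$ refer to the uniform probability measure.

Every member of $\mathcal F_{C,D}$ has $\|w\|\le\sqrt2\,C$ and $\|\Delta w\|_1\le D$. Conversely, $\|w\|\le C$ and $\|\Delta w\|_1\le D$ imply membership.

A *lifting* of $x$ is a pair $(r,\mu)\in W\times\mathbb R^{m_U}$ with
$$f_w(x)=\langle w,r\rangle+\langle\Delta w,\mu\rangle\qquad\text{for all }w\in W.$$
When $D=0$, replace $W$ by $\ker\Delta$, take $\mu=0$, and omit the terms containing $\Delta$ below.

**Lemma 10.** *Consider the functions equal to $yf(x)$, $f\in\mathcal F_{C,D}$, on a fixed set where $\beta\le B$, and equal to a common constant elsewhere. This class has order $144B^2$.*

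*Proof.* A shattered tree can use only points of the fixed set. At such a point,
$$|f_w(x)|\le B\max\Big\{\frac{\|w\|}C,\ \frac{\|\Delta w\|_1}{\sqrt q\,D}\Big\}.$$
The Hahn–Banach theorem, applied to the graph of $\Delta$, gives a lifting with $C\|r\|+\sqrt q\,D\|\mu\|_\infty\le B$.

Members of $\mathcal F_{C,D}$ satisfy $\|\Delta w\|_\infty\le KD$. For the exponent $p$ conjugate to $q$, interpolation gives $\|\Delta w\|_p\le DK^{1/q}\le eD$. Along a random path of a tree of depth $n$, therefore,
$$\mathbb E\sup_f\sum_i\varepsilon_iy_if(x_i)\le\sqrt2\,C\,\mathbb E\Big\|\sum_i\varepsilon_iy_ir_i\Big\|+eD\,\mathbb E\Big\|\sum_i\varepsilon_iy_i\mu_i\Big\|_q .$$

The first term is at most $B\sqrt{2n}$, by orthogonality of martingale differences. In the second, each coordinate is a martingale with increments at most $B/(\sqrt qD)$. Integrating Azuma's inequality bounds the $q$-th root of its $q$-th absolute moment by $\sqrt{2qn}\,B/(\sqrt qD)$. The total is at most $(1+e)B\sqrt{2n}\le6B\sqrt n$.

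If the tree is shattered with gap $\gamma=\theta'-\theta$, the left side is at least $n\gamma/2$. Hence $n\le144B^2/\gamma^2$. ∎

We now prove each part of Theorem 1 with $N_G\{yf(x)\le0\}/m$ in place of $\operatorname{err}(f)$, with failure probability at most $\delta/6$. Lemma 5 then gives the theorem, since every remainder absorbs an additional $1/m$. We may add an absolute constant to $t$.

### B.1 Proof of (c)

The claim is trivial when $144d>m$. For every other $d$, set the margin to zero wherever $\beta^2>d$. This can only increase the ghost count, and the new mean loss on the real cases is at most $s$. By Lemma 10 the modified class has order $144d$.

Apply Proposition 9 with $t+d$ in place of $t$. The failure probabilities sum over $d$ to at most $3e^{-t}$, and $\Gamma_{t+d}(s,144d)\le c\,\Gamma_t(s,d)$. ∎

### B.2 Proof of (b)

Put $\Lambda=\lceil\log_4m\rceil$ and $E=\sum_i\beta(x_i)^2$. We may assume $(\Lambda+2)t\le m$, since otherwise the claim is trivial. Partition the inputs into shells:
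$$S_0=\{\beta^2\le1\},\qquad S_l=\{4^{l-1}<\beta^2\le4^l\}\ \ (1\le l\le\Lambda),\qquad S_{\Lambda+1}=\{\beta^2>4^\Lambda\}.$$

Let $m_l$ count the real cases in $S_l$, and let $n_l$ count the pairs that meet $S_l$. By (6), except with probability $\sum_le^{-t-l}$,
$$n_l\le3m_l+\tfrac92(t+l)\qquad\text{for all }l.$$
Let $X_l$ be the number of ghost errors in $S_l$ minus the real loss in $S_l$. Clearly $X_l\le n_l$. We need to bound $\sum_lX_l$.

For $l\le\Lambda$ and a power of two $n\le2m$, retain the first $n$ pairs that meet $S_l$, padding with dummy pairs if necessary. Whether a pair is retained is decided before its sign is drawn, so the result is a paired sequence. Set the margin to $1$ outside $S_l$ and on the dummy points.

Apply Lemma 10 and Proposition 9 with confidence parameter $t_{l,n}=t+l+\ln(2m/n)$. Except with total probability $ce^{-t}$, whenever $n\ge n_l$,
$$X_l\le c\sqrt{n(4^l+t_{l,n})}.$$
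When $144(4^l+t_{l,n})>n$, this follows directly from $X_l\le n$.

If $l\le\Lambda$ and $m_l>t+l$, choose $n\in[n_l,2n_l)$, so that $m_l\le n\le15m_l$. Using $\ln x\le l+xe^{-l}$, we get
$$X_l\le c\sqrt{m_l4^l+m_lt+me^{-l}}.$$
Since $\sum_{l\le\Lambda} m_l4^l\le m+4E$, Cauchy–Schwarz bounds the contribution of these shells by $c\sqrt{(\Lambda+1)(E+mt)}$.

The last shell has $m_{\Lambda+1}\le\min\{m,E/m\}\le\sqrt E$. Together with the shells having $m_l\le t+l$, it contributes at most
$$c\sqrt E+c(\Lambda+2)(t+\Lambda+1)\le c\sqrt{(\Lambda+2)(E+mt)}.$$
Dividing by $m$ completes the proof. ∎

### B.3 Proof of (a)

We may assume $\hat R\le1$. Let $u=c_0\ln(em\,m_U/\delta)$, with $c_0$ large enough for the union bounds below. These range over $O(\ln(em))$ scales and, for each scale, over $m_U+1$ coordinates and $O(\ln(em))$ levels.

*Step 1: a lifting of the whole real sample.* For $w^1,\dots,w^m\in W$, put $w(\varepsilon)=\sum_i\varepsilon_iw^i$. Then
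$$\sum_if_{w^i}(x_i)=\mathbb E\sum_i\varepsilon_if_{w(\varepsilon)}(x_i)\le\mathbb E\Big[\Big(\frac{\|w(\varepsilon)\|}C+\frac{\|\Delta w(\varepsilon)\|_1}D\Big)\sup_{f\in\mathcal F_{C,D}}\Big|\sum_i\varepsilon_if(x_i)\Big|\Big].$$
By Cauchy–Schwarz, (3) and Minkowski's inequality, this is at most
$$m\hat R\,\Big(\frac1C\Big(\sum_i\|w^i\|^2\Big)^{1/2}+\frac1D\Big\|\Big(\sum_i(\Delta w^i)^2\Big)^{1/2}\Big\|_1\Big).$$
The Hahn–Banach theorem now gives liftings $(r_i^*,\mu_i^*)$ of the $x_i$ with

$$
C^2\sum_i\|r_i^*\|^2\le(m\hat R)^2,\qquad D^2\max_k\sum_i(\mu^*_{ik})^2\le(m\hat R)^2.\tag{12}
$$

*Step 2: a predictable lifting.* The liftings in (12) depend on future cases. We replace them using the exponential load-balancing rule of Aspnes et al. [18].

Fix a scale $\rho\in\{1,2,4,\dots\}$ with $\rho\le2m$. The *cost* of a lifting is the vector
$$\rho^{-2}\big(C^2\|r\|^2,\ D^2\mu_1^2,\dots,D^2\mu_{m_U}^2\big).$$
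Call the lifting *admissible* if all entries are at most $1$. The *load* of a coordinate is its total cost over the earlier real cases, and its *weight* is $e^{\text{load}/4}$.

Give each point of the current pair the admissible lifting of least weighted cost. If there is no admissible lifting, assign $(0,0)$. Write $(r_j,\mu_j)$ for the assignment to $\zeta_j$. It is predictable.

Suppose $m\hat R\le\rho$. By (12), the starred liftings are admissible. Let $\Phi_i$ be the sum of the weights after $i$ pairs. Since $e^{x/4}-1\le x/2$ on $[0,1]$, the increment $\Phi_i-\Phi_{i-1}$ is at most half the weighted cost of $(r_i^*,\mu_i^*)$. The weights only increase, so (12) gives $\Phi_m-\Phi_0\le\Phi_m/2$. Every real load is therefore at most $4\ln(2m_U+2)$.

Applying (6) to each coordinate controls the ghost costs as well. We obtain

$$
C^2\sum_{j\le2m}\|r_j\|^2+D^2\max_k\sum_{j\le2m}\mu_{jk}^2\le c\,u\rho^2.\tag{13}
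$$

For $f_w\in\mathcal F_{C,D}$, put $v_j=y_j(\langle w,r_j\rangle+\langle\Delta w,\mu_j\rangle)$, where $y_j$ is the label of $\zeta_j$. This is the true margin, except at ghosts with no admissible lifting, where it is zero. Hence

$$
N_G\{yf(x)\le0\}-m\hat\ell(f)\le-\langle\ell(v),\sigma\rangle.\tag{14}
$$

*Step 3: chaining.* We combine Maurey's sampling argument with PAC-Bayesian chaining, see [19]. Let $Z$ be an isonormal Gaussian process on $W$. Since $\|\Delta w\|_1\le D$, there are i.i.d. pairs $(\eta_s,J_s)$ in $\{-1,0,1\}\times\{1,\dots,m_U\}$ with $\mathbb E[D\eta_s\mu_{J_s}]=\langle\Delta w,\mu\rangle$ for every $\mu$.

For $n=1,2,4,\dots,n_*$, where $m\le n_*<2m$, define, independently across levels,
$$v^{(n)}_j=y_j\Big(\langle w,r_j\rangle+\frac C{\sqrt n}Z(r_j)+\frac Dn\sum_{s\le n}\eta_s\mu_{jJ_s}\Big),$$
and put $v^{(1/2)}=0$. By (13), $\mathbb E\|v^{(n)}-v\|^2\le cu\rho^2/n$ for all these $n$, including $n=1/2$.

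As the prior at level $n$, take the same Gaussian process without the shift $\langle w,\cdot\rangle$, together with uniform pairs $(\eta_s,J_s)$. It does not depend on the labeled data. The relative entropy of the distribution above with respect to this prior is at most
$$\frac{n\|w\|^2}{2C^2}+n\ln(3m_U)\le cnu.$$

For a fixed draw from the priors at two consecutive levels, the vector $g=\ell(v^{(n/2)})-\ell(v^{(n)})$ is predictable. Integrate the first inequality of (5) over these priors. Then apply Markov's inequality and the change of measure $\mathbb E_QX\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^X$. Except with probability $e^{-u}$, simultaneously for all $w$,
$$\mathbb E\langle g,\sigma\rangle\le\lambda\,\mathbb E\|g\|^2+\frac{cnu}{\lambda},$$
where the expectations are over the approximations only. With $\lambda=n/\rho$, and when (13) holds, the right side is at most $cu\rho$, because $\ell$ is 1-Lipschitz.

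Sum over the levels. The initial term $\langle\ell(0),\sigma\rangle$ vanishes because the signs sum to zero. The final remainder is at most
$$\mathbb E\sum_j|v_j-v_j^{(n_*)}|\le\sqrt{2m\cdot cu\rho^2/n_*}\le cu\rho.$$
Therefore (14) is at most $cu\rho\ln(em)$. The required events hold at all scales together, so we may choose the least $\rho\ge\max\{1,m\hat R\}$. This proves (a) and completes the proof of Theorem 1. ∎
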